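# Uniqueness of Graph Spectral Distances from One Inner Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verma and Zhang proved that, for injective $f$, the $f$-spectral distance matrix built from the Laplacian $D-W$ determines a connected weighted graph. We give a shorter proof, which evaluates one number in two ways and needs neither a matrix function nor an inversion formula. It assumes only that $f$ is injective on $(0,\infty)$, and this condition is necessary. We also show that the variant they state for the normalized Laplacian is false, already for the harmonic distance on eight vertices. Our argument proves that variant when the two graphs are also assumed to have proportional degrees.

## 1 Introduction

The family of graph spectral distances (FGSD) of [1] assigns to a graph a matrix of pairwise distances, built from the Laplacian eigenpairs and a function $f$. The main theorem of [1] says that, for bijective $f$, this matrix determines a connected weighted graph up to isomorphism.

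The proof in [1] recovers $f(L)$ from the distances and then recovers $L$ from $f(L)$. We replace both steps by one scalar equation, Eq. (3) below. Section 2 contains the whole proof. Sections 3 and 4 treat the normalized variant and are not needed for the main theorem.

## 2 Proof of Theorem 1

**Notations:** Graphs are undirected, loopless and connected, on vertices $1,\dots,N$. A graph $G$ has a symmetric nonnegative weight matrix $W$, a diagonal degree matrix $D$, and the Laplacian $L=D-W$. Fix an orthonormal eigenbasis $\phi_0,\dots,\phi_{N-1}$ of $L$, with eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$. The vector $\phi_0$ is constant, so every other $\phi_k$ has entries summing to zero. For $f:[0,\infty)\to\mathbb R$, the $f$-spectral distance matrix of $G$ is

$$S_G(x,y)=\sum_{k=0}^{N-1} f(\lambda_k)\,\big(\phi_k(x)-\phi_k(y)\big)^2. \tag{1}$$

It does not depend on the basis: the terms with $\lambda_k=\lambda$ add up to $f(\lambda)$ times the squared length of the projection of $e_x-e_y$ onto the $\lambda$-eigenspace.

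**Theorem 1 (Uniqueness of FGSD [1])** *Let $f$ be injective on $(0,\infty)$, let $G_1,G_2$ be connected weighted graphs, and let $P$ be a permutation matrix. Then $S_{G_1}=PS_{G_2}P^T$ if and only if $W_1=PW_2P^T$. In particular, the two distance matrices agree up to permutation exactly when the graphs are isomorphic.*

**Proof:** Renaming the vertices permutes the coordinates of the eigenvectors, and hence the rows and columns of (1). This gives the "if" part, and for the converse it lets us assume $S_{G_1}=S_{G_2}=S$.

If the vectors $u$ and $v$ each sum to zero, then expanding the square gives, for any vector $g$,

$$\sum_{x,y}u(x)\,v(y)\,\big(g(x)-g(y)\big)^2=-2\,\langle u,g\rangle\langle v,g\rangle. \tag{2}$$

Take a basis eigenvector $\phi$ of $L_1$ with eigenvalue $\lambda>0$, and a basis eigenvector $\psi$ of $L_2$ with eigenvalue $\mu>0$. Compute $\phi^TS\psi$ by applying (2) to each term of (1). In the sum for $G_1$ only the term $g=\phi$ survives, and in the sum for $G_2$ only $g=\psi$ does. Therefore

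$$f(\lambda)\,\langle\phi,\psi\rangle=-\tfrac12\,\phi^TS\psi=f(\mu)\,\langle\phi,\psi\rangle. \tag{3}$$

As $f$ is injective, $\langle\phi,\psi\rangle=0$ unless $\mu=\lambda$. Since $\phi$ is also orthogonal to the constants, its expansion in the eigenbasis of $L_2$ involves only the eigenvalue $\lambda$. So $L_2\phi=\lambda\phi=L_1\phi$. Both Laplacians also vanish on the constants, so they agree on a basis. Thus $L_1=L_2$ and $W_1=W_2$. ∎

**Note:** In [1], $f$ is taken to be nonnegative and real-analytic with $f(0)=0$, and the proof there also uses that $f$ is bijective. We used only injectivity on $(0,\infty)$, and this cannot be dropped. If $f(s)=f(t)$ for distinct $s,t>0$, then the two-vertex graphs with edge weights $s/2$ and $t/2$ both have $S(1,2)=2f(s)$.

**Connection to Earlier Proofs:** The shortest earlier argument we know is that of [1], with its permutation calculations removed. It has three steps:

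1. Form the matrix function $f(L)$ and express $S$ through it.
2. Use $f(L)\mathbf 1=0$ to verify the double-centering formula $f(L)=-\frac12CSC$, where $C=I-\frac1N\mathbf 1\mathbf 1^T$.
3. Show that $f(L)$ determines $L$, by diagonalizing $f(L)$ and inverting $f$ on its spectrum.

Double centering comes from classical multidimensional scaling [3]. For effective resistance, where $f(\lambda)=1/\lambda$, uniqueness was known before [1]; see [4, Section 2.1]. The three steps above remain the standard route in that case [5, Eq. (2) and Lemma 2.1].

Our proof uses none of $f(L)$, $C$ and $f^{-1}$, and it diagonalizes no matrix beyond those in the definition (1). Its two ingredients are classical. Identity (2) is the cancellation behind Schoenberg's criterion for Euclidean distances [2], and it also underlies double centering. Evaluating a bilinear form in two ways is the textbook proof that eigenvectors of a symmetric matrix with different eigenvalues are orthogonal. The simplification comes from applying that device directly to $S$, with one eigenvector from each graph.

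## 3 Proof of Theorem 2

**Variant of Theorem 1:** From now on $N\ge2$ and $f(0)=0$. Let $\tilde S_G$ be given by (1) with the eigenpairs of the normalized Laplacian $\tilde L=D^{-1/2}LD^{-1/2}$. The supplement of [1] asserts that $\tilde S_G$ determines $W$ up to a permutation and a positive factor. Its argument is set up using the matrix $D^{1/2}\mathbf 1\mathbf 1^T$, and so presupposes information about the degrees. Without that information the assertion fails.

**Theorem 2 (Non-uniqueness of Normalized FGSD)** *Let $m$ be a positive integer, and suppose that $f(0)=0$ and*

$$\sqrt m\,\big(2f(1)-f(2)\big)=3f(2). \tag{4}$$

*Then there are two connected weighted graphs on $m+7$ vertices that have the same matrix $\tilde S$ but are not isomorphic under any rescaling of the weights.*

Condition (4) holds with $m=1$ for the harmonic distance, where $f(\lambda)=1/\lambda$ for $\lambda>0$. It holds with $m=16$ for $f(\lambda)=8+(\lambda-2)^3$. This polynomial is an increasing bijection of $[0,\infty)$, so it meets every hypothesis placed on $f$ in [1].

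**Proof:** Let $a_1,\dots,a_7>0$ satisfy $\sum_i a_i^2=144$. Let $G_a$ be the complete bipartite graph with sides $A=\{1,\dots,7\}$ and $B$, where $|B|=m$, in which every edge at $i\in A$ has weight $a_i^2$. Vertex $i\in A$ has degree $ma_i^2$, and each vertex of $B$ has degree $144$. Hence

$$\tilde L=I-pq^T-qp^T,$$

where $p$ equals $a_i/12$ on $A$ and $0$ on $B$, while $q$ equals $0$ on $A$ and $1/\sqrt m$ on $B$.

The vectors $p$ and $q$ are orthonormal. So $\tilde L$ has eigenvalue $0$ on $p+q$, eigenvalue $2$ on $p-q$, and eigenvalue $1$ on their orthogonal complement. For $x\ne y$ and $z=e_x-e_y$, this gives

$$\tilde S(x,y)=f(1)\big(2-\langle z,p\rangle^2-\langle z,q\rangle^2\big)+\tfrac12f(2)\,\langle z,p-q\rangle^2 .$$

Put $\gamma=f(1)-\frac12f(2)$, so that (4) reads $f(2)/\sqrt m=2\gamma/3$.

**Case I:** $x,y\in B$. Then $\tilde S(x,y)=2f(1)$.

**Case II:** $x,y\in A$. Then $\tilde S(x,y)=2f(1)-\gamma\,(a_x-a_y)^2/144$.

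**Case III:** $x\in A$ and $y\in B$. Then $\langle z,p\rangle=a_x/12$ and $\langle z,q\rangle=-1/\sqrt m$, so

$$\tilde S(x,y)=2f(1)-\frac{\gamma}{m}-\frac{\gamma a_x^2}{144}+\frac{f(2)\,a_x}{12\sqrt m}=2f(1)-\frac\gamma m+\frac{\gamma\,a_x(8-a_x)}{144}.$$

All three expressions are unchanged when every $a_i$ is replaced by $8-a_i$. This replacement exchanges

$$a=(1,2,3,4,4,7,7)\qquad\text{and}\qquad a'=(7,6,5,4,4,1,1),$$

and both vectors have sum of squares $144$. Thus $\tilde S_{G_a}=\tilde S_{G_{a'}}$.

Both graphs have total weight $144m$, so a rescaling that makes them isomorphic must have factor $1$. But $G_a$ has an edge of weight $4$ and $G_{a'}$ has none. ∎

## 4 Proof of Theorem 3

Once the degrees are known up to a common factor, the argument of Section 2 applies again.

**Theorem 3 (Uniqueness of Normalized FGSD Given the Degrees)** *Let $f$ be injective on $(0,\infty)$ with $f(0)=0$. Let $G_1,G_2$ be connected weighted graphs with $D_1=cPD_2P^T$, where $c>0$ and $P$ is a permutation matrix. Then $\tilde S_{G_1}=P\tilde S_{G_2}P^T$ if and only if $W_1=cPW_2P^T$.*

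**Proof:** Rescaling the weights leaves $\tilde L$ unchanged, and renaming the vertices acts as before. This gives the "if" part, and for the converse it lets us assume $D_1=D_2=D$ and $\tilde S_{G_1}=\tilde S_{G_2}=\tilde S$. The kernels of $\tilde L_1$ and $\tilde L_2$ are then both spanned by the positive vector $\omega=D^{1/2}\mathbf 1$.

Take basis eigenvectors $\phi$ of $\tilde L_1$ and $\psi$ of $\tilde L_2$, with eigenvalues $\lambda,\mu>0$. Subtract multiples of $\omega$ from them to obtain vectors $u$ and $v$ that sum to zero. This does not change their inner products with any eigenvector of positive eigenvalue, for either graph. Only such eigenvectors contribute to (1), because $f(0)=0$. So (2) yields

$$f(\lambda)\,\langle\phi,\psi\rangle=-\tfrac12\,u^T\tilde Sv=f(\mu)\,\langle\phi,\psi\rangle .$$

The last paragraph of the proof of Theorem 1, with $\omega$ in place of the constant vector, now gives $\tilde L_1=\tilde L_2$. Multiplying on both sides by $D^{1/2}$ gives $L_1=L_2$, and hence $W_1=W_2$. ∎
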